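\documentclass[11pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\bracket}[1]{\langle #1 \rangle}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calU}{\mathcal{U}}

\title{A coordinate-free Hopf--Cole transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Léger showed that the Euler--Lagrange equations of the geometric
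Schrödinger bridge problem split into a backward and a forward gradient
flow when the inverse metric and the gradient of the potential are affine
in some chart. We remove both affine hypotheses. For a class of confining
potentials on arbitrary Riemannian manifolds, we prove that a global
splitting exists if and only if the equations have exactly one bounded
solution. This holds whenever the Hessian of the potential is positive.
We also characterize the cases where the splitting can be chosen $C^1$ or
$C^\infty$, and show that its optimal class is generically $C^1$.
\end{abstract}

\maketitle

\section{Introduction}

This paper studies when a controlled gradient flow on a Riemannian
manifold admits a Hopf--Cole transformation. In the Schrödinger bridge
problem, this transformation turns the optimality conditions into a
backward and a forward heat equation. Léger~\cite{leger} formulated the
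bridge problem for a general manifold $(M,g)$ and a general potential $V$.
His main theorem turns its optimality conditions into a backward and a
forward gradient flow, provided that $g^{-1}$ and $\nabla V$ are affine in
a global chart. He observed that these hypotheses are not geometric, and
suggested that special coordinates play a part in the existence of the
transformation. We work in the same finite-dimensional setting.

We show that existence does not depend on special coordinates. For
confining potentials, a global transformation exists exactly when the
Euler--Lagrange equations have a single bounded solution
(Theorem~\ref{th:global}). In particular, it exists on every complete
manifold for every potential with positive Hessian, a minimum, and a
gradient of at most linear growth. What the affine hypotheses provide is
smoothness. A $C^1$ transformation exists exactly when certain third
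derivatives of $V$ vanish at the minimum, a $C^\infty$ one exists exactly
when the equations are formally linearizable, and generically none is
$C^2$ (Theorem~\ref{th:reg}). Our transformation is not given by a closed
formula, and the last statement shows that no smooth formula can exist in
general. Finally, near the minimum, smoothness already follows from degree
inequalities that are weaker than the affine hypotheses
(Prop.~\ref{prop:weights}).

The closest later work is that of Léger and Li~\cite{legerli}. They study
the formula of~\cite{leger} for general potentials as a symplectic change
of variables, but the equations they obtain for the two new unknowns are
in general coupled. The Newton equation considered here, and the convexity
of $V$ along its solutions, are studied in~\cite{conforti,glr}. From the
side of dynamical systems, our question is one of global conjugacy. Global
linearization is known for small Lipschitz perturbations of hyperbolic
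linear systems~\cite{pugh} and on basins of attraction~\cite{lm,ks}. Our
equilibrium is a saddle and there is no smallness, so most orbits never
come near the region where the local theory applies. We treat them with a
global cross-section and the expansion argument of Brown~\cite{brown} and
Kwun~\cite{kwun}. The local theory itself is classical and is credited in
Section~\ref{sec:backlin}.

After the background in Section~\ref{sec:background}, we treat existence
in Section~\ref{sec:existence} and regularity in
Section~\ref{sec:regularity}.

\section{Background}\label{sec:background}

\subsection{The geometric bridge problem}

Let $(M,g)$ be a smooth connected Riemannian manifold of dimension
$n\ge1$, without boundary, and let $V\colon M\to\R$ be smooth. The problem
introduced in~\cite{leger} is to minimize
\begin{equation}\label{eq:oc}\tag{oc}
\int_0^1\tfrac12\abs{b_t}^2\,dt
\qquad\text{subject to}\qquad \dot q_t=b_t-\nabla V(q_t),
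\end{equation}
with $q_0$ and $q_1$ prescribed. In terms of $v=b-\nabla V(q)$, its
Euler--Lagrange equations are
\begin{equation}\label{eq:EL}\tag{EL}
\dot q=v,\qquad D_tv=\nabla^2V\,\nabla V .
\end{equation}
Here $D_t$ is the covariant derivative and $\nabla^2V$ is the Riemannian
Hessian, viewed as a self-adjoint operator. We denote by $\Phi_t$ the flow
of~\eqref{eq:EL} on $TM$. It is Hamiltonian, it conserves
$E=\frac12\abs v^2-\frac12\abs{\nabla V}^2$, and the involution
$\iota(q,v)=(q,-v)$ satisfies $\iota\Phi_t=\Phi_{-t}\iota$. Along every
solution,
\begin{align}
D_t(v\pm\nabla V)&=\pm\nabla^2V\,(v\pm\nabla V),\label{eq:bpm}\\
\frac{d^2}{dt^2}V(q_t)&=\bracket{\nabla^2V\,v,v}
+\bracket{\nabla^2V\,\nabla V,\nabla V}.\label{eq:convex}
\end{align}
By~\eqref{eq:bpm}, the two graphs
\[
W^u=\{v=\nabla V(q)\},\qquad W^s=\{v=-\nabla V(q)\}
\]
are invariant. A solution is \emph{bounded} if it is defined on $\R$ and
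$q_t$ stays in a compact set. By conservation of $E$, the pair $(q_t,v_t)$
then stays in a compact subset of $TM$.

We want to compare~\eqref{eq:EL} with the uncoupled system
\begin{equation}\label{eq:GF}\tag{GF}
\dot\eta=\nabla V(\eta),\qquad \dot\eta^*=-\nabla V(\eta^*).
\end{equation}
Its flow is $\Psi_t(\eta,\eta^*)=(S_{-t}\eta,S_t\eta^*)$, where $S_t$ is
the flow of $-\nabla V$.

\subsection{Léger's transformation}

Suppose that $M$ has a global chart in which
\begin{equation}\label{eq:affine}
\text{all the functions $g^{jk}$ and $g^{jk}\partial_kV$ are affine.}
\end{equation}
Suppose also that $q\mapsto(\partial_iV(q))_i$ is invertible, with
invertible differential. Theorem~1 of~\cite{leger} states that the
formulas
\begin{equation}\label{eq:leger}
2\partial_iV(\eta)=\partial_iV(q)+g_{ij}v^j,\qquad
2\partial_iV(\eta^*)=\partial_iV(q)-g_{ij}v^j
\end{equation}
carry~\eqref{eq:EL} to~\eqref{eq:GF}. Two observations delimit the scope
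of this result.

\begin{fact}\label{fact:scope}
\leavevmode
\begin{enumerate}[a)]
\item If the chart is onto $\R^n$ and~\eqref{eq:affine} holds, then $g$ is
constant and $V$ is quadratic.
\item If $q\mapsto(\partial_iV(q))_i$ is a diffeomorphism onto $\R^n$
and~\eqref{eq:leger} carries~\eqref{eq:EL} to~\eqref{eq:GF},
then~\eqref{eq:affine} holds.
\end{enumerate}
\end{fact}

\begin{proof}
For fixed $\phi$, the function $g^{jk}(q)\phi_j\phi_k$ is affine and
nonnegative on $\R^n$, hence constant. This gives a). For b), put
$\phi_i=g_{ij}b^j$. In the variables $(q,\phi)$, the
equations~\eqref{eq:EL} are Hamilton's equations for
\begin{equation}\label{eq:H}
H=\tfrac12g^{jk}\phi_j\phi_k-g^{jk}\partial_kV\,\phi_j .
\end{equation}
If $\phi_i=2\partial_iV(\eta)$ and $\dot\eta=\nabla V(\eta)$, then
$\dot\phi=-\partial_qH$ depends on $\phi$ only. This is~\eqref{eq:affine}.
\end{proof}

On proper open subsets of $\R^n$ there are other examples, but
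then~\eqref{eq:leger} may be defined on only part of $TM$. For
$M=(0,\infty)$, $g^{11}=q$ and $V=q-\ln q$, it requires $\phi<2$. By b),
going beyond~\eqref{eq:affine} means giving up the
formula~\eqref{eq:leger}.

\section{Existence of the transformation}\label{sec:existence}

\subsection{A necessary and sufficient condition}

We use two assumptions, neither of which involves coordinates.

\begin{assumption}\label{as:min}
The potential has a critical point $o$ with $\nabla^2V(o)>0$.
\end{assumption}

\begin{assumption}\label{as:conf}
The sublevel sets of $V$ are compact, $\nabla^2V>0$ outside a compact set,
and the solutions of~\eqref{eq:EL} exist for all time.
\end{assumption}

By conservation of $E$, the last requirement holds when $M$ is complete
and $\abs{\nabla V}\le C(1+d(o,\cdot))$. We write $z_o=(o,0)\in TM$.

\begin{definition}
Let $r\in\{0,1,2,\dots,\infty\}$. A \emph{Hopf--Cole transformation of
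class $C^r$} is a $C^r$ diffeomorphism $h\colon TM\to M\times M$ under
which the solutions of~\eqref{eq:EL} correspond to those of~\eqref{eq:GF},
with the same time parameter. A \emph{local} Hopf--Cole transformation is
such a map between neighborhoods of $z_o$ and $(o,o)$, with
$h(z_o)=(o,o)$. A $C^0$ diffeomorphism means a homeomorphism.
\end{definition}

\begin{theorem}\label{th:global}
Under Assumptions~\ref{as:min} and~\ref{as:conf}, a Hopf--Cole
transformation of class $C^0$ exists if and only if $q_t\equiv o$ is the
only bounded solution of~\eqref{eq:EL}.

In that case, for every $r$, a Hopf--Cole transformation of class $C^r$
exists if and only if a local one of class $C^r$ exists. It can be chosen
so that
\begin{equation}\label{eq:norm}
h\big(q,\nabla V(q)\big)=(q,o),\qquad h\big(q,-\nabla V(q)\big)=(o,q)
\qquad\text{for all }q\in M.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:convex}
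Let $(M,g)$ be complete. Suppose that $\nabla^2V>0$ everywhere, that $V$
has a critical point $o$, and that
$\abs{\nabla V}\le C(1+d(o,\cdot))$. Then there is a homeomorphism
$TM\to M\times M$ which satisfies~\eqref{eq:norm} and
carries~\eqref{eq:EL} to~\eqref{eq:GF}.
\end{corollary}

The proofs are in Section~\ref{sec:proofs1}. The
normalization~\eqref{eq:norm} is the one satisfied by~\eqref{eq:leger}.
Let $\eta\odot\eta^*$ be the base point of $h^{-1}(\eta,\eta^*)$. This
product has unit $o$ and plays the role of the pointwise product of the
two Schrödinger factors. The critical points of~\eqref{eq:oc} are exactly
the paths $q_t=S_{1-t}\eta_1\odot S_t\eta_0^*$, where $(\eta_1,\eta_0^*)$
solves the Schrödinger system
\[
q_0=S_1\eta_1\odot\eta_0^*,\qquad q_1=\eta_1\odot S_1\eta_0^* .
\]

If $(M_1,V_1)$ and $(M_2,V_2)$ admit transformations, so does the
Riemannian product with potential $V_1-V_2$: exchange $\eta$ and $\eta^*$
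in the second factor. So Corollary~\ref{cor:convex} also gives existence
for all the nondegenerate quadratic potentials of
Fact~\ref{fact:scope}~a), whatever their signature.

\begin{example}
The corollary applies to the barycenter potential
$V=\frac12\sum_im_i\,d(\cdot,p_i)^2$, $m_i>0$, on any Cartan--Hadamard
manifold. It also applies to the particle energy
$\sum_if(q_i)+\sum_{i<j}W(q_i-q_j)$ on $(\R^d)^N$, where $f$ is uniformly
convex, $W$ is convex, and both are smooth with bounded Hessians.
\end{example}

\begin{example}
On the Euclidean line each zero of $V''$ gives a constant solution, so the
condition of Theorem~\ref{th:global} is equivalent to $V''>0$. In the
plane, convexity is not necessary. Take
$V=\frac12\abs q^2+\eps^2\chi(q_1)\psi(q_2/\eps)$, with
$\chi\in C_c^\infty((1,2))$, $\psi\in C_c^\infty(\R)$, and
$\chi(s)\psi''(s')<-1$ for some $s,s'$. This potential is not convex. On
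the support of the perturbation, $\nabla V$ and $\nabla^2V\,q$ both equal
$q+O(\eps)$. For small $\eps$ it follows that
$\frac{d^2}{dt^2}\frac12\abs q^2=\abs v^2+\bracket{\nabla^2V\,q,\nabla V}$
is positive away from $z_o$. Hence $q_t\equiv0$ is the only bounded
solution, and a transformation exists.
\end{example}

\begin{example}
One cannot simply delete~\eqref{eq:affine} from Léger's theorem. On $\R^2$
take $V=r^2/2$ and $g=dr^2+f(r)^2d\theta^2$, where $f(r)=r$ for small and
for large $r$, and $f'(r_0)<0$ for some $r_0$. His invertibility
hypotheses hold in Cartesian coordinates, and so do our two assumptions.
The radial equation $\ddot r=ff'\dot\theta^2+r$ has a circular solution at
$r_0$. Hence no transformation exists, even of class $C^0$.
\end{example}

\subsection{Proofs}\label{sec:proofs1}

Call a smooth function $\rho\colon\Sigma\to[0,\infty)$ on a manifold a
\emph{radius} if it is proper, its zero set is nonempty, and it has no
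critical point where it is positive. The next lemma is a $C^r$ form of the
uniqueness of open cone neighborhoods~\cite{kwun}, proved by the method
of~\cite{brown}.

\begin{lemma}\label{lem:cone}
Let $\rho,\rho'$ be radii on $\Sigma,\Sigma'$, with zero sets $Z,Z'$. Let
$\sigma$ be a $C^r$ diffeomorphism between open neighborhoods of $Z$ and
$Z'$, with $\sigma(Z)=Z'$. Then some $C^r$ diffeomorphism
$\Sigma\to\Sigma'$ agrees with $\sigma$ near $Z$.
\end{lemma}

\begin{proof}
The balls $B_a=\{\rho<a\}$ and $B'_a=\{\rho'<a\}$ form neighborhood bases
of $Z$ and $Z'$. The flow of $\nabla\rho/\abs{\nabla\rho}^2$, for any
metric, identifies $\Sigma\setminus Z$ with
$\rho^{-1}(1)\times(0,\infty)$. So each diffeomorphism of $[0,\infty)$
which is the identity near $0$ induces a smooth diffeomorphism of
$\Sigma$, which we call radial. The same holds for $\Sigma'$.

Let $e\colon B_{2a}\to\Sigma'$ be a $C^r$ open embedding with $e(Z)=Z'$,
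and let $K\subset\Sigma'$ be compact. We claim that some $C^r$ open
embedding $\hat e\colon B_{2a}\to\Sigma'$ equals $e$ on $B_a$ and has $K$
in its image. Choose $\eps$ with $B'_{2\eps}\subset e(B_{2a})$. There is a
radial diffeomorphism, compactly supported in $B_{2a}$, which maps $B_a$
into $e^{-1}(B'_\eps)$. Transport it by $e$ and extend it by the identity
to a $C^r$ diffeomorphism $\alpha$ of $\Sigma'$. Let $\beta$ be a radial
diffeomorphism of $\Sigma'$ which is the identity on $B'_\eps$ and
satisfies $\beta(B'_{2\eps})\supset\alpha(K)$. Put
$\hat e=\alpha^{-1}\beta\alpha e$. Since $\alpha e(B_a)\subset B'_\eps$,
we have $\hat e=e$ on $B_a$. Since
$\alpha e(B_{2a})=e(B_{2a})\supset B'_{2\eps}$, the image of $\hat e$
contains $K$. This proves the claim.

We apply the claim alternately in the two directions. Start from
$e_0=\sigma|_{B_{2a_0}}$ with $a_0$ small. Suppose that $e_k$ is defined
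on the ball of radius $2a_k$, and let $f_k$ be its restriction to the ball
of radius $a_k$. Choose $a_{k+1}\ge k+1$ so that the image of $f_k$ lies
in the ball of radius $a_{k+1}$. Choose $\hat e_k$ whose image contains
the ball of radius $2a_{k+1}$, and let $e_{k+1}$ be the restriction of
$\hat e_k^{-1}$ to that ball. Then $f_{k+1}\circ f_k=\mathrm{id}$ for all
$k$, so $f_{k+2}$ extends $f_k$. The maps of even index therefore define a
$C^r$ map $\Sigma\to\Sigma'$ extending $f_0$, and those of odd index
define its inverse.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
\emph{Necessity.} Let $h$ be a transformation of class $C^0$ and put
$j=h\iota h^{-1}$. Then $j\Psi_t=\Psi_{-t}j$. The equilibria of $\Phi$
have $v=0$, so $j$ fixes every equilibrium of $\Psi$. Note that $\Psi$ is
the ascending gradient flow of $W(\eta,\eta^*)=V(\eta)-V(\eta^*)$.

Take a bounded orbit of $\Psi$, and limit points $p_\pm$ of it as
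$t\to\pm\infty$. These are equilibria, and $W(p_-)\le W(p_+)$ with
equality only if the orbit is constant. The image of the orbit under $j$
has $p_\mp$ as limit points as $t\to\pm\infty$, so $W(p_+)\le W(p_-)$.
Thus all bounded orbits of $\Psi$ are constant. Taking $\eta=o$, the same
is true for $S$.

For $c>V(o)$, let $K$ be the component of $\{V\le c\}$ containing $o$. The
set $\bigcap_{t\ge0}S_t(K)$ is a decreasing intersection of compact
connected sets, hence connected. Its points have bounded orbits, so it is
exactly the set of critical points in $K$. As $o$ is an isolated critical
point, this set is $\{o\}$. The sets $K$ exhaust $M$ as $c\to\infty$, so
$o$ is the only critical point. Hence $\Psi$ has exactly one bounded
orbit, and so does $\Phi$. In particular $h(z_o)=(o,o)$, so a global
transformation is also a local one.

\medskip
\emph{Sufficiency.} Suppose that $q_t\equiv o$ is the only bounded
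solution. The linearizations of~\eqref{eq:EL} at $z_o$ and
of~\eqref{eq:GF} at $(o,o)$ are both diagonalizable with eigenvalues
$\pm\lambda_i$, where the $\lambda_i>0$ are the eigenvalues of
$\nabla^2V(o)$. By the Hartman--Grobman theorem~\cite[Ch.~IX]{hartmanbook},
a smooth flow is conjugate by a homeomorphism to its linearization near a
hyperbolic equilibrium. So a local transformation of class $C^0$ exists.
It remains to construct a normalized global $C^r$ transformation from a
local one $h_0$, defined on an open set $U_0$.

\medskip
\emph{Step 1: half-bounded orbits.} The point $o$ is the only critical
point of $V$. Since $W^s$ is invariant, $S_t$ is defined for all $t$. We
have $S_tq\to o$ as $t\to\infty$. If $q\ne o$, then
$V(S_{-t}q)\to\infty$, as otherwise $q$ would lie on a bounded solution.

If an orbit of $\Phi$ is bounded for $t\ge0$, its limit set is compact and
invariant, so the orbit converges to $z_o$. By~\eqref{eq:bpm},
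$\abs{v+\nabla V}$ is then eventually nondecreasing. It also tends to $0$,
so it vanishes. Therefore $W^s$ is both the set of points with bounded
forward orbit and the set of points converging to $z_o$. By time reversal,
the same holds for $W^u$ and backward orbits. Also $W^u\cap W^s=\{z_o\}$.

\medskip
\emph{Step 2: cross-sections.} Fix $c>V(o)$ such that $\nabla^2V>0$ on
$\{V\ge c\}$. Along a solution put $u(t)=\frac12(V(q_t)-c)_+^2$. The
function $\dot u=(V-c)_+\bracket{v,\nabla V}$ is locally Lipschitz. It
vanishes where $V\le c$, and by~\eqref{eq:convex} it has positive
derivative where $V>c$. Thus $u$ is convex. Define
\[
\Sigma=\big\{(q,v): V(q)>c,\ (V(q)-c)\bracket{v,\nabla V(q)}=-1\big\}.
\]
This is a smooth hypersurface, transverse to the flow and disjoint from
$W^u$. Each orbit meets it at most once.

On an orbit outside $W^u$, Step~1 and convexity give $u\to\infty$ as
$t\to-\infty$. Near $-\infty$ the function $V(q_t)$ is then convex and
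tends to infinity, so its derivative stays below a negative constant.
Hence $\dot u\to-\infty$. Since $u\ge0$, we also have
$\lim_{t\to\infty}\dot u\ge0$. So the orbit meets $\Sigma$, and
\begin{equation}\label{eq:box}
\Sigma\times\R\to TM\setminus W^u,\qquad(s,t)\mapsto\Phi_ts,
\end{equation}
is a diffeomorphism.

The points of $\Sigma$ can be written uniquely as
\[
v=w-\frac{\nabla V(q)}{a(q)},\qquad V(q)>c,\quad w\perp\nabla V(q),\quad
a=(V-c)\abs{\nabla V}^2.
\]
We claim that $\rho=\abs w^2+(\ln a)^2$ is a radius on $\Sigma$. Its zero
set is $Z=\Sigma\cap W^s$, which is nonempty. Scaling $w$ shows that it
has no critical point with $w\neq0$. It has none with $w=0$ and $a\ne1$,
because
\[
\bracket{\nabla a,\nabla V}
=\abs{\nabla V}^4+2(V-c)\bracket{\nabla^2V\,\nabla V,\nabla V}>0 .
\]
For properness, note that in $\{V\ge c\}$ the function $\abs{\nabla V}$
increases along ascending gradient lines, all of which cross the compact
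set $\{V=c\}$. So $\abs{\nabla V}$ has a positive lower bound there. On a
sublevel set of $\rho$, the upper bound on $a$ therefore bounds $V$, and
hence $\abs{\nabla V}$. The lower bound on $a$ then keeps $V-c$ away from
$0$. Since $w$ is bounded too, the sublevel set is compact.

For~\eqref{eq:GF} take $\Sigma'=M\times\{V=c\}$. By Step~1, the map
\begin{equation}\label{eq:box2}
\Sigma'\times\R\to M\times(M\setminus\{o\}),\qquad(s,t)\mapsto\Psi_ts,
\end{equation}
is a diffeomorphism. The function $\rho'=V(\eta)-V(o)$ is a radius on
$\Sigma'$, with zero set $Z'=\{o\}\times\{V=c\}$.

\medskip
\emph{Step 3: orbits passing near $z_o$.} We prove two statements.
\begin{enumerate}[(i)]
\item There is a neighborhood $U$ of $z_o$ such that every orbit segment
with both ends in $U$ lies in $U_0$.
\item For $\eps>0$, the set
$\calU_\eps=W^u\cup\{\Phi_ts: s\in\Sigma,\ \rho(s)<\eps,\ t\in\R\}$ is
open.
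\end{enumerate}
If (i) fails, there are $p_k\notin U_0$ and $t_k,t_k'\ge0$ with
$\Phi_{t_k}p_k\to z_o$ and $\Phi_{-t'_k}p_k\to z_o$. By convexity of $u$,
the segments between these ends eventually lie in the compact set
$\{V\le c,\ E\le1\}$. Along a subsequence, $p_k\to p\ne z_o$. As $z_o$ is
an equilibrium, continuity of the flow forces $t_k,t_k'\to\infty$. So the
orbit of $p$ is bounded, a contradiction.

In (ii), the set $\calU_\eps\setminus W^u$ is open by~\eqref{eq:box}. By
invariance, it suffices to show that $z_o$ is an interior point of
$\calU_\eps$. Suppose that $z_k\to z_o$ with $z_k\notin\calU_\eps$. Since
$z_k\notin W^u$, its backward orbit reaches $\{V=c\}$ at a first point
$p_k=\Phi_{-t_k}z_k$. As before, along a subsequence $p_k\to p\neq z_o$
and $t_k\to\infty$. The forward orbit of $p$ stays in $\{V\le c\}$, so
$p\in W^s\setminus W^u\subset\calU_\eps\setminus W^u$. Hence
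$p_k\in\calU_\eps$, and so $z_k\in\calU_\eps$, for large $k$ in the
subsequence. This is a contradiction.

\medskip
\emph{Step 4: extension.} Shrink $U$ so that
$h_0(U)=\{V<V(o)+\delta\}^2$ for some $\delta>0$. Each orbit of $\Psi$
meets this set during an interval of time. Together with (i), this shows
that for $z,z'\in U$,
\[
z'=\Phi_tz\iff h_0(z')=\Psi_th_0(z).
\]
So $h_1(\Phi_tz)=\Psi_th_0(z)$ defines a $C^r$ conjugacy from the
invariant open set $\calU=\bigcup_t\Phi_tU$ onto an invariant open set
$\calU'$. It preserves convergence to the equilibrium in each direction of
time. Hence it maps $W^u$ onto $M\times\{o\}$ and $W^s$ onto
$\{o\}\times M$.

In the coordinates~\eqref{eq:box} and~\eqref{eq:box2} we have
\[
h_1(s,t)=\big(\sigma(s),\,t+\tau(s)\big),\qquad s\in\Sigma\cap\calU,
\]
with $\sigma$ and $\tau$ of class $C^r$. The inverse of $h_1$ has the same
form, so $\sigma$ is a $C^r$ diffeomorphism onto $\Sigma'\cap\calU'$.
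Moreover $\sigma(Z)=Z'$. Lemma~\ref{lem:cone} gives a $C^r$ diffeomorphism
$\bar\sigma\colon\Sigma\to\Sigma'$, and a cutoff gives
$\bar\tau\in C^r(\Sigma)$, which agree with $\sigma$ and $\tau$ on some
set $\{\rho<\eps\}\subset\Sigma\cap\calU$. Define
\[
h(s,t)=\big(\bar\sigma(s),\,t+\bar\tau(s)\big)\ \text{ on }TM\setminus W^u,
\qquad h=h_1\ \text{ on }W^u .
\]
This is a bijection $TM\to M\times M$ with $h\Phi_t=\Psi_th$. It is a
local $C^r$ diffeomorphism outside $W^u$. It equals $h_1$ on $\calU_\eps$,
which is a neighborhood of $W^u$ by (ii). So $h$ is a $C^r$
diffeomorphism.

Finally, $h(q,\nabla V(q))=(h_+(q),o)$ and
$h(q,-\nabla V(q))=(o,h_-(q))$, where $h_\pm$ are $C^r$ diffeomorphisms of
$M$ which fix $o$ and commute with $S_t$. Composing $h$ with
$h_+^{-1}\times h_-^{-1}$ gives~\eqref{eq:norm}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Along unit speed geodesics from $o$, the derivative of $V$ is increasing,
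and at time $1$ it has a positive lower bound by compactness. So the
sublevel sets are compact and both assumptions hold. On a bounded
solution, $V(q_t)$ is bounded and convex by~\eqref{eq:convex}, hence
constant. Then~\eqref{eq:convex} gives $v=\nabla V=0$, so $q_t\equiv o$.
\end{proof}

\section{Regularity of the transformation}\label{sec:regularity}

Theorem~\ref{th:global} reduces regularity to a question at the single
point $z_o$. In this section only Assumption~\ref{as:min} is in force.

\subsection{Background on linearization}\label{sec:backlin}

A vector field is \emph{$C^r$ linearizable} at an equilibrium if a local
$C^r$ diffeomorphism conjugates its flow to that of its linear part. If
$r\ge1$, composing with a linear map makes the conjugacy tangent to the
identity. The field is \emph{formally linearizable} if an invertible
formal power series carries its Taylor series to its linear part. We use
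the theorem of Sternberg and Chen~\cite{sternberg,chen}: a smooth vector
field which is formally linearizable at a hyperbolic equilibrium is
$C^\infty$ linearizable there.

Hartman~\cite{hartman} found that a resonant quadratic term mixing stable
and unstable variables can prevent $C^1$ linearization. Sufficient
conditions and necessary conditions for finitely smooth linearization in
the presence of resonances were developed by
Samovol~\cite{samovol72,samovol91,samovol96}; see also~\cite{bny} for
conjugacies with logarithmic terms.
Lemmas~\ref{lem:flat}--\ref{lem:passage} below belong to this theory and
we claim no novelty for them. We prove them in the form that we need.

\subsection{Criteria for regularity}

Let $\lambda_1,\dots,\lambda_n>0$ be the eigenvalues of $\nabla^2V(o)$.
Take normal coordinates at $o$ along an orthonormal eigenbasis, and let
$V_{ijk}$ and $V_{ijkl}$ be the partial derivatives of $V$ at $o$. The
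$V_{ijk}$ are the components of the tensor $\nabla^3V(o)$.

\begin{theorem}\label{th:reg}
Suppose that Assumption~\ref{as:min} holds.
\begin{enumerate}[a)]
\item A local Hopf--Cole transformation of class $C^1$ exists if and only
if
\begin{equation}\label{eq:cubic}
V_{ijk}=0\quad\text{whenever}\quad\lambda_j=\lambda_i+\lambda_k .
\end{equation}
\item Let $\lambda_1,\dots,\lambda_n$ be linearly independent over
$\mathbf Q$. If a local transformation of class $C^2$ exists, then
$V_{iijj}=\kappa_{ij}$ for all $i,j$. The numbers $\kappa_{ij}$ depend
only on $g$ and on the derivatives of $V$ at $o$ of order at most three.
They vanish if $g$ is flat and $\nabla^3V(o)=0$.
\item A local transformation of class $C^\infty$ exists if and only
if~\eqref{eq:EL} is formally linearizable at $z_o$.
\end{enumerate}
If Assumption~\ref{as:conf} also holds and $q_t\equiv o$ is the only
bounded solution, all three statements hold for global transformations.
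\end{theorem}

Condition~\eqref{eq:cubic} is empty when the $\lambda_i$ are rationally
independent. So, for fixed $g$ and $o$, and for Lebesgue-almost every
fourth-order Taylor polynomial of $V$ compatible with
Assumption~\ref{as:min}, the transformation can be chosen $C^1$ and cannot
be chosen $C^2$.

\begin{example}
Corollary~\ref{cor:convex} applies to $V=\frac12q^2+\ln\cosh q$ on $\R$.
Here $V'''(0)=0$ and $V''''(0)=-2$, so there is a global $C^1$
transformation and no $C^2$ one. It also applies to
$V=\frac12q_1^2+q_2^2+\eps\sin^2q_1\sin q_2$ on $\R^2$ for small
$\eps\neq0$. Here $\lambda_2=2\lambda_1$ and $V_{121}=2\eps$, so there is
a global $C^0$ transformation and no $C^1$ one.
\end{example}

The next result gives a class of data which fall into the exceptional
case~c). It also explains the role of~\eqref{eq:affine}, which is the case
$d_1=\dots=d_n=1$. Similar degree conditions, with non-strict
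inequalities, define polynomial diffusion operators~\cite{boz}.

\begin{prop}\label{prop:weights}
Suppose that Assumption~\ref{as:min} holds. In a chart around $o$, give
each coordinate $q^j$ a degree $d_j>0$. Suppose that $g^{jk}$ and
$(\nabla V)^j$ are polynomials with
\[
\deg g^{jk}<d_j+d_k,\qquad\deg(\nabla V)^j\le d_j .
\]
Then~\eqref{eq:EL} is formally linearizable at $z_o$. Consequently a local
Hopf--Cole transformation of class $C^\infty$ exists.
\end{prop}

\begin{example}
On the Euclidean chamber $\{r_1<\dots<r_n\}$, the log-gas energy
$V=\frac12\abs r^2-\sum_{i<j}\ln(r_j-r_i)$ has a nondegenerate minimum.
Put $p_k=\sum_ir_i^k$ and use the chart $(p_1,\dots,p_n)$ with $d_k=k$.
Then
\[
g^{jk}=jk\,p_{j+k-2},\qquad
(\nabla V)^k=kp_k-k\sum_{i<j}\frac{r_i^{k-1}-r_j^{k-1}}{r_i-r_j}.
\]
These are symmetric polynomials in $r$ of degrees $j+k-2$ and $k$, so
Prop.~\ref{prop:weights} applies. For $n\ge3$ the coefficient $g^{nn}$ is
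not affine in this chart. Here~\eqref{eq:EL} is the classical form of
Calogero's solvable system~\cite{calogero}, in imaginary time.
\end{example}

\subsection{Proofs}

We use the following standard remark twice. Let a formal vector field be
the sum of a diagonal linear field and a field of order at least two which
commutes with it. On each space of jets of functions or forms, the two
summands act as the semisimple and nilpotent parts of the sum.

\begin{proof}[Proof of Prop.~\ref{prop:weights}]
The hypotheses are preserved by translations, so we place $o$ at the
origin. They are also preserved by linear changes of coordinates which
respect the spaces $F_d=\operatorname{span}\{q^j:d_j\le d\}$. The linear
part of $\nabla V$ acts on linear forms, preserves each $F_d$, and is
self-adjoint for $g^{-1}(o)$. It therefore has an orthonormal eigenbasis
adapted to these spaces. So we may assume that $g^{jk}(o)=\delta^{jk}$ and
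$\partial^2_{jk}V(o)=\lambda_j\delta_{jk}$.

Put $s_j=q^j-\phi_j/(2\lambda_j)$. The coordinates $(s,\phi)$ are
canonical, and the quadratic part of~\eqref{eq:H} is
$H_2=-\sum_j\lambda_js_j\phi_j$. Give $s_j$ the weight $d_j$ and $\phi_j$
the weight $-d_j$. Call a monomial \emph{admissible} if it has negative
weight, or if it has weight zero and degree one in $\phi$. The hypotheses
imply that all monomials of $H$ are admissible. Weights add under Poisson
brackets, and the bracket of two functions linear in $\phi$ is linear in
$\phi$. Hence admissible monomials span a Lie algebra.

In Birkhoff's procedure, the monomials of a given degree which do not
commute with $H_2$ are removed by the Hamiltonian flow of a linear
combination of those same monomials. So a formal canonical transformation
tangent to the identity brings $H$ to the form $H_2+N$, where
$\{H_2,N\}=0$ and $N$ consists of admissible monomials of degree at least
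three.

Suppose that $N\ne0$, and let $N_k$ be its homogeneous part of lowest
degree. The reversal $\iota$ is the map $(q,\phi)\mapsto(q,2\,dV-\phi)$.
Its linear part is
\[
\iota_0\colon(s_j,\phi_j)\mapsto\big(\phi_j/(2\lambda_j),\,2\lambda_js_j\big).
\]
Since $\iota$ changes the sign of the vector field, it changes the sign of
its nilpotent part, which is the Hamiltonian field of $N$. Taking terms of
lowest order, and using that $\iota_0$ is antisymplectic, we get
$N_k\circ\iota_0=N_k$. Thus if $s^\alpha\phi^\beta$ occurs in $N_k$, so
does $s^\beta\phi^\alpha$. These two monomials are admissible and have
opposite weights, which forces $\abs\alpha=\abs\beta=1$. This contradicts
$k\ge3$, so $N=0$. The last assertion follows from
Theorem~\ref{th:reg}~c), proved below.
\end{proof}

In the next three lemmas, $X$ is a smooth vector field near $0\in\R^{2n}$
of the form
\begin{equation}\label{eq:std}
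\dot x=A(z)x,\qquad\dot y=-B(z)y,\qquad z=(x,y),
\end{equation}
where $A(0)=B(0)=\Lambda=\operatorname{diag}(\lambda_i)$. We view $X$ as a
derivation and write its Taylor series as $L+X_2+X_3+\cdots$. Put
$(\mu_1,\dots,\mu_{2n})=(\lambda,-\lambda)$, so that $Lz_a=\mu_az_a$. A
monomial $z^m$ is \emph{$a$-resonant} if $m\cdot\mu=\mu_a$. All functions
are germs at $0$.

\begin{lemma}\label{lem:flat}
For each $k\ge1$ there is an integer $N(k)\ge3k$ with the following
property. Let $f\in C^{N(k)}$ have zero $N(k)$-jet, and let $K\ge1$. Then
for each $a$ there is $u$ with $(X-\mu_a)^Ku=f$, such that
$(X-\mu_a)^ju$ is $C^k$ with zero $k$-jet for $0\le j\le K$.
\end{lemma}

\begin{proof}
Cut off $A-\Lambda$ and $B-\Lambda$ outside a small ball, and let
$\Theta_t$ be the resulting flow. For some $\gamma>0$ and all $t\ge0$,
\[
\abs{x(\Theta_{-t}z)}\le e^{-\gamma t}\abs x,\qquad
\abs{y(\Theta_tz)}\le e^{-\gamma t}\abs y .
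\]
The derivatives of $\Theta_t$ of orders $1$ to $k$ grow at most
exponentially in $\abs t$, uniformly in $z$.

Put $N(k)=2(p+k)+k$, with $p$ to be chosen. Taylor's formula gives
$f=\sum_{\abs m=2(p+k)}z^mf_m$ near $0$, with $f_m\in C^k$, and we may
take the $f_m$ compactly supported. Each $z^m$ has degree at least $p+k$
in $x$ or in $y$. So $f=f_++f_-$, where $\abs{D^jf_+}\le C\abs x^p$ and
$\abs{D^jf_-}\le C\abs y^p$ for $j\le k$. For $K\geq1$ define
\[
u_K=\int_0^\infty\frac{t^{K-1}}{(K-1)!}
\Big(e^{\mu_at}f_+\circ\Theta_{-t}
+(-1)^Ke^{-\mu_at}f_-\circ\Theta_t\Big)\,dt .
\]
The bracket and its derivatives up to order $k$ are bounded by
$C\abs z^pe^{(C_k-p\gamma)t}$, where $C_k$ depends only on $X$ and $k$.
Choose $p>C_k/\gamma$. Then each $u_K$ is $C^k$ with zero $k$-jet.
Integration by parts gives $(X-\mu_a)u_1=f$ and $(X-\mu_a)u_K=u_{K-1}$
for $K\ge2$.
\end{proof}

Fix $k_0=N(2)$. Let $\calE_\nu$ be the space of functions $\varphi$ such
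that $(X-\nu)^j\varphi$ is $C^{k_0}$ for all $j\ge0$ and zero for large
$j$. The Leibniz rule gives $\calE_\nu\calE_{\nu'}\subset\calE_{\nu+\nu'}$.

\begin{lemma}\label{lem:chart}
There are functions $w_a=z_a+O(\abs z^2)$ in $\calE_{\mu_a}$, and $C^2$
functions $f_a=z_a+O(\abs z^2)$, such that
\[
(X-\mu_a)f_a=P_a(w).
\]
Here $P_a$ is a polynomial made of $a$-resonant monomials of degree at
least two. Its quadratic part is the $a$-resonant part of $X_2z_a$. If
there are no quadratic resonances, its cubic part is the $a$-resonant part
of $X_3z_a+X_2Q_a$, where $Q_a$ is the quadratic form solving
$(L-\mu_a)Q_a=-X_2z_a$.
\end{lemma}

\begin{proof}
The derivation $X$ acts on the finite-dimensional space of $N(k_0)$-jets
vanishing at $0$. The projection to $1$-jets commutes with $X$, so it maps
generalized eigenspaces onto generalized eigenspaces. Hence there is a
polynomial $z_a+O(\abs z^2)$ whose image under some power $(X-\mu_a)^K$
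has zero $N(k_0)$-jet. Subtracting the function given by
Lemma~\ref{lem:flat}, we obtain $w_a\in\calE_{\mu_a}$.

Expand $(X-\mu_a)w_a=P_a(w)+r_a$ to order $k_0$ in the chart $w$. The
remainder $r_a$ is $C^{k_0}$ with zero $k_0$-jet. The $k_0$-jets of the
monomials $w^m$, $1\le\abs m\le k_0$, form a basis of generalized
eigenvectors of $X$, with eigenvalues $m\cdot\mu$. Since
$(X-\mu_a)w_a\in\calE_{\mu_a}$, only $a$-resonant monomials occur in
$P_a$. Lemma~\ref{lem:flat} gives $r_a=(X-\mu_a)u_a$ with $u_a\in C^2$ of
zero $2$-jet, and we set $f_a=w_a-u_a$.

The last two statements follow by comparing terms of degrees two and three
in $(X-\mu_a)w_a=P_a(w)+r_a$. Indeed, $L-\mu_a$ is diagonal on monomials
and its kernel is spanned by the $a$-resonant ones.
\end{proof}

Write $w=(\tilde x,\tilde y)$. Along an orbit,
$e^{-\lambda_lt}\tilde x_l$ is a polynomial in $t$. So $\tilde x$ vanishes
on local orbits which converge to $0$ as $t\to+\infty$. Likewise
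$\tilde y$ vanishes on those which converge to $0$ as $t\to-\infty$.

\begin{lemma}\label{lem:log}
Let $w^m$ have degree at least two in $\tilde x$, or at least two in
$\tilde y$. Then $(X-m\cdot\mu)u=w^m$ has a $C^1$ solution with zero
$1$-jet.
\end{lemma}

\begin{proof}
Replacing $X$ by $-X$ if necessary, write
$w^m=\varphi_1\varphi_2\varphi_3$ with $\varphi_i\in\calE_{\nu_i}$, where
$\varphi_1,\varphi_2$ are coordinates and $\nu_1,\nu_2>0$. Put
$\nu=\nu_1+\nu_2+\nu_3$. For $K$ large let
\[
\pi=(\pi_1,\pi_2),\qquad
\pi_i=\big((X-\nu_i)^j\varphi_i\big)_{0\le j<K}\in\R^K .
\]
Then $\pi(0)=0$ and $X\pi=G\pi$, where
$G=\operatorname{diag}(\nu_1+J,\nu_2+J)$ and $J$ is a nilpotent shift.
Choose an inner product on $\R^{2K}$ with $\bracket{Gp,p}>0$ for $p\ne0$.
The equation $\abs{e^{-\tau G}p}=1$ defines a smooth function $\tau(p)$ on
$\R^{2K}\setminus\{0\}$. It satisfies $\tau(e^{tG}p)=\tau(p)+t$ and tends
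to $-\infty$ at $0$. Differentiating this identity in $p$ gives
$\abs{d\tau}\le C\|e^{-\tau G}\|$. So, for $p=(p_1,p_2)$ with $\tau\le-1$,
\[
\abs{p_i}\le C\abs\tau^Ke^{\nu_i\tau},\qquad
\abs{d\tau}\le C\abs\tau^Ke^{-\max(\nu_1,\nu_2)\tau}.
\]
If $\ell$ is bilinear and $j\ge0$, the function $\tau^j\ell(p_1,p_2)$ and
its gradient are therefore $O(\abs\tau^Ce^{\min(\nu_1,\nu_2)\tau})$. It
extends to a $C^1$ function with zero $1$-jet at $p=0$.

Now consider the finite sum
\[
u=\sum_{j\ge0}\frac{(-1)^j}{(j+1)!}\,(\tau\circ\pi)^{j+1}\,(X-\nu)^jw^m,
\]
extended by zero on $\{\pi=0\}$. Each $(X-\nu)^jw^m$ is a sum of bilinear
forms in $(\pi_1,\pi_2)$ multiplied by $C^1$ functions. So $u$ is $C^1$,
and $u$ and $du$ vanish on $\{\pi=0\}$. Outside this set
$X(\tau\circ\pi)=1$, and $(X-\nu)u$ telescopes to $w^m$. On this set both
sides of the equation vanish.
\end{proof}

\begin{lemma}\label{lem:passage}
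Let $L_0=\nu_1\alpha\,\partial_\alpha-\nu_2\beta\,\partial_\beta$ on
$\R^2$, with $\nu_1,\nu_2>0$. Suppose that a $C^1$ function $F$ satisfies
$(L_0-\nu_1+\nu_2)F=\alpha\beta\,(c+o(1))$ as $(\alpha,\beta)\to0$. Then
$c=0$.
\end{lemma}

\begin{proof}
The right-hand side vanishes on the axes. So the equation is unchanged if
we subtract $F(\alpha,0)+F(0,\beta)-F(0,0)$ from $F$. We may thus assume
that $F$ vanishes on the axes, and then $\abs F\le C\min(\alpha,\beta)$ in
the positive quadrant. There $L_0\big(F/(\alpha\beta)\big)=c+o(1)$.

If $c\ne0$, fix $\delta$ so that the error is at most $\abs c/2$ on
$(0,\delta]^2$. Follow the orbit from $(\eps,\delta)$ until
$\alpha=\delta$. At both ends $\abs F/(\alpha\beta)\le C/\delta$, whereas
the travel time $\nu_1^{-1}\ln(\delta/\eps)$ is unbounded as $\eps\to0$.
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reg}]
In normal coordinates, let $x$ and $y$ be the components of
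$\nabla V(q)+v$ and $\nabla V(q)-v$. They form a chart near $z_o$, with
$q^k=(x_k+y_k)/(2\lambda_k)+O(\abs z^2)$. By~\eqref{eq:bpm}, the
system~\eqref{eq:EL} becomes
\begin{equation}\label{eq:xy}
\dot x=\nabla^2V(q)\,x-\Gamma_q(v,x),\qquad
\dot y=-\nabla^2V(q)\,y-\Gamma_q(v,y),
\end{equation}
where the Christoffel symbols $\Gamma_q$ are $O(\abs q)$. This has the
form~\eqref{eq:std}, and
\begin{equation}\label{eq:quad}
X_2x_i=\sum_{j,k}\frac{V_{ijk}}{2\lambda_k}\,x_j(x_k+y_k),\qquad
X_2y_i=-\sum_{j,k}\frac{V_{ijk}}{2\lambda_k}\,y_j(x_k+y_k).
\end{equation}
The system~\eqref{eq:GF} also has the form~\eqref{eq:std}, with
$(x,y)=(\eta,\eta^*)$, and it contains no term mixing $x$ and $y$.

\medskip
\emph{Proof of a).} For any field~\eqref{eq:std}, Lemma~\ref{lem:log}
applies to all monomials of $P_a$ other than the products
$\tilde x_l\tilde y_m$. Subtracting the corresponding solutions from
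$f_a$, we get $C^1$ functions $\psi_a=z_a+o(\abs z)$ with
\begin{equation}\label{eq:psi}
(X-\mu_a)\psi_a=\sum_{\lambda_l-\lambda_m=\mu_a}c^a_{lm}\,\tilde x_l\tilde y_m,
\end{equation}
where $c^a_{lm}$ is the coefficient of $x_ly_m$ in $X_2z_a$. If all these
coefficients vanish, then $\psi$ is a $C^1$ linearization. This is always
the case for~\eqref{eq:GF}. By~\eqref{eq:quad}, it is the case
for~\eqref{eq:EL} when~\eqref{eq:cubic} holds. The two linear parts are
equal, so~\eqref{eq:cubic} gives a local $C^1$ transformation.

Conversely, suppose that a local $C^1$ transformation exists.
Then~\eqref{eq:EL} has $C^1$ linearizing coordinates
$(\xi,\zeta)=z+o(\abs z)$. Let $\lambda_j=\lambda_i+\lambda_k$, and
restrict to the invariant plane $\xi=\alpha e_j$, $\zeta=\beta e_k$. The
map $\tilde x$ vanishes on $\{\xi=0\}$ and $\tilde y$ vanishes on
$\{\zeta=0\}$. So on this plane
\begin{equation}\label{eq:plane}
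\tilde x=\alpha\,(e_j+o(1)),\qquad\tilde y=\beta\,(e_k+o(1)).
\end{equation}
The right-hand side of~\eqref{eq:psi} for $a=i$ is therefore
$\alpha\beta\,\big(V_{ijk}/(2\lambda_k)+o(1)\big)$.
Lemma~\ref{lem:passage}, applied to $F=\psi_i$, gives $V_{ijk}=0$.

\medskip
\emph{Proof of b).} The eigenvalues of $\nabla V$ at $o$ have no
resonance, so $\nabla V$ is formally linearizable and hence smoothly
linearizable. A local $C^2$ transformation thus gives $C^2$ linearizing
coordinates $(\xi,\zeta)=z+O(\abs z^2)$ for~\eqref{eq:EL}. By rational
independence, for $i\le n$ the $i$-resonant monomials are
$x_i\prod_l(x_ly_l)^{m_l}$. So Lemma~\ref{lem:chart} gives
\[
(X-\lambda_i)f_i=\sum_lc_{il}\,\tilde x_i\tilde x_l\tilde y_l+\cdots,
\]
where the dots stand for finitely many monomials of degree at least three
in $\tilde x$ and at least two in $\tilde y$.

Differentiate in $\xi_i$, using
$\partial_{\xi_i}(X-\lambda_i)=X\partial_{\xi_i}$, and restrict to the
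plane $\xi=\alpha e_j$, $\zeta=\beta e_j$. There~\eqref{eq:plane} holds
with $k=j$, and $\partial_{\xi_i}\tilde x=e_i+o(1)$. Also
$\partial_{\xi_i}\tilde y=O(\abs\beta)$, because $\tilde y$ is $C^2$ and
vanishes on $\{\zeta=0\}$. Hence the $C^1$ function
$F=\partial_{\xi_i}f_i$ satisfies
\[
XF=\alpha\beta\,\big((1+\delta_{ij})c_{ij}+o(1)\big)
\]
on the plane. By Lemma~\ref{lem:passage}, $c_{ij}=0$.

By Lemma~\ref{lem:chart}, $c_{ij}$ is the coefficient of $x_ix_jy_j$ in
$X_3x_i+X_2Q_i$. The second term depends only on the derivatives of $V$ up
to order three. By~\eqref{eq:xy}, the fourth derivatives enter $X_3x_i$
only through
\[
\frac12\sum_{k,l,m}V_{iklm}\,x_k\,
\frac{x_l+y_l}{2\lambda_l}\,\frac{x_m+y_m}{2\lambda_m}.
\]
The coefficient of $x_ix_jy_j$ in this sum is $\gamma_{ij}V_{iijj}$, where
$\gamma_{ij}>0$ depends only on the eigenvalues. All other contributions
depend only on $g$ and on the derivatives of $V$ up to order three, and
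they vanish if $g$ is flat and $\nabla^3V(o)=0$. Thus
$c_{ij}=\gamma_{ij}(V_{iijj}-\kappa_{ij})$, with $\kappa_{ij}$ as stated.

\medskip
\emph{Proof of c).} If~\eqref{eq:EL} is formally linearizable, it is
smoothly linearizable. The linearization maps the local unstable manifold
$\{y=0\}$ into the unstable subspace. On this manifold the flow is that of
$\nabla V$. So $\nabla V$ is smoothly linearizable, hence so
is~\eqref{eq:GF}, and a smooth local transformation exists.

Conversely, suppose that one exists. Let $\Lambda x+R(x)$ be a formal
Poincaré--Dulac normal form of $\nabla V$, so that $R$ has order at least
two and commutes with the linear part. Then~\eqref{eq:EL} is formally
conjugate to $L+\mathcal R$, where
\[
\mathcal R=R(x)\cdot\partial_x-R(y)\cdot\partial_y,\qquad[L,\mathcal R]=0 .
\]
As~\eqref{eq:EL} is Hamiltonian, $L+\mathcal R$ preserves a formal
two-form $\omega$ whose constant part $\omega_0$ is nondegenerate. The
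kernel of an operator lies in the kernels of its semisimple and nilpotent
parts, so $L$ and $\mathcal R$ each preserve $\omega$.

Invariance under $L$ gives $\omega_0=\sum\Omega_{ij}\,dx_i\wedge dy_j$,
with $\Omega$ invertible. Suppose that $R\ne0$, and let $R_k$, $k\ge2$, be
its homogeneous part of lowest degree. At lowest order, invariance under
$\mathcal R$ reads
\[
DR_k(x)^{\mathsf T}\,\Omega=\Omega\,DR_k(y)\qquad\text{for all }x,y.
\]
Taking $y=0$ gives $R_k=0$, a contradiction. So $R=0$ and~\eqref{eq:EL} is
formally linearizable.

The statement on global transformations follows from
Theorem~\ref{th:global}.
\end{proof}

\end{document}
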